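# Stein's effect in nonparametric autoregression: admissibility of least squares and the role of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the fixed-sample least squares estimate of a time-varying first-order autoregression coefficient can be improved in quadratic risk. For Gaussian noise and signals of unrestricted amplitude, we prove that least squares on a Chebyshev system of any dimension \(d\) is admissible as soon as there are \(d+3\) observations (\(d+4\) if the initial value is zero). This covers trigonometric polynomials and extends to penalized estimates. For trigonometric polynomials of amplitude at most \(\rho\), with \(d\to\infty\), \(d\le n^\gamma\), \(\gamma<1/2\) and \(n\) large, we find a transition at \(\rho=1\). If \(\rho\le1\), an explicit estimate improves on least squares uniformly over a sub-Gaussian noise class and gains at least \((1-o(1))d/n\) at the zero signal. If \(\rho>1\), an estimate that is never worse under Gaussian noise gains at most \(e^{-cn/d}\) there. Finally, for \(d\) independent Gaussian first-order autoregressions of length \(n\) with nonzero initial values, least squares is admissible exactly when \(d\le4n-2\).

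## 1. Introduction

Suppose that a signal \(S\) on \([0,1]\) is observed through the recursion
\[
y_k=S(t_k)y_{k-1}+\varepsilon_k,\qquad t_k=k/n,\quad 1\le k\le n. \tag{1}
\]
Here \(y_0\) is a constant and the \(\varepsilon_k\) are independent with a common density \(p\) of mean zero and variance one.

In Gaussian regression, the least squares estimate (LSE) of three or more coefficients can be improved by shrinkage [3, 4]. So can every linear filter that leaves three or more coefficients unshrunk [5]. Such improvements extend to the estimation of a mean in dependent noise [6, 7], and asymptotic improvements are known for stationary autoregression [8].

For model (1), Arkoun, Brua and Pergamenshchikov [2] built weighted least squares estimates from sequential kernel estimators, under a stability condition. Pchelintsev and Povzun [1] asked for an improvement on least squares that holds at finite \(n\) and for a whole class of noise distributions. They shrink the first \(d\approx\ln n\) Fourier coefficients of the estimate from [2] and state a uniform gain over a bounded set of signals.

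This leaves a basic question. Does model (1) have a Stein effect of its own, or does every improvement come from prior restrictions on the signal? Our goal is to answer it for least squares computed directly from \(y_1,\dots,y_n\). We know of no earlier finite-sample admissibility theorem for the coefficient function in (1). Since [1] concerns a sequential estimate and bounded signals, our results neither use nor contradict its theorems.

We use the risk
\[
R_p(\tilde S,S)=E_{p,S}\|\tilde S-S\|^2,\qquad \|S\|^2=\int_0^1S^2(t)\,dt, \tag{2}
\]
and omit \(p\) when the noise is standard Gaussian. For a fixed \(\varsigma\ge1\), let \(\mathcal P\) be the class of densities with mean zero, variance one and \(E_pe^{\lambda\varepsilon_1}\le e^{\varsigma\lambda^2/2}\) for all real \(\lambda\). Up to the value of \(\varsigma\), this is the class used in [2]. We write \(|S|_*=\sup_t|S(t)|\), and \(|\cdot|\) denotes the Euclidean or operator norm.

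Our negative results rest on Blyth's method [9] and its gradient form [10, 11]. The main new step is to flatten the prior one observation time after another, on widely separated scales. The direction of shrinkage in Section 3 is taken from Berger [12]. In other models it is known that the critical dimension need not be three [13, 14] and that the Stein effect can be absent [15].

## 2. Admissibility of least squares estimates

Let the functions \(\phi_1,\dots,\phi_m\) be orthonormal in \(L_2[0,1]\). For \(\theta\in\mathbb R^m\) put
\[
S_\theta=\sum_{j=1}^m\theta_j\phi_j,\qquad v_k=(\phi_1(t_k),\dots,\phi_m(t_k))',\qquad s_k=S_\theta(t_k)=v_k'\theta .
\]
Fix \(1\le d\le m\) and positive numbers \(a_{d+1},\dots,a_m\). Define \(\hat S=S_{\hat\theta}\), where \(\hat\theta\) minimizes
\[
Q(\theta)=\sum_{k=1}^n(y_k-s_ky_{k-1})^2+\sum_{j>d}a_j\theta_j^2 . \tag{3}
\]
Thus \(\hat\theta=V^{-1}U\), where
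\[
U=\sum_{k=1}^ny_{k-1}y_kv_k,\qquad V=\sum_{k=1}^ny_{k-1}^2v_kv_k'+\operatorname{diag}(0,\dots,0,a_{d+1},\dots,a_m).
\]
For \(m=d\) this is the ordinary LSE. The choice \(a_j=n(\lambda_j^{-1}-1)\) gives the fixed-sample counterpart of the filter with weights \((1,\dots,1,\lambda_{d+1},\dots,\lambda_m)\) used in [1].

The first observation carries no information when \(y_0=0\). We therefore set \(n_*=n\) if \(y_0\ne0\) and \(n_*=n-1\) otherwise. We impose the Chebyshev condition:

**(C)** *No nonzero linear combination of \(\phi_1,\dots,\phi_d\) vanishes at \(d\) of the points \(t_1,\dots,t_n\).*

It holds for the trigonometric basis with odd \(d\). It also holds for polynomials of degree less than \(d\), so smoothing splines of every order are covered.

**Theorem 2.1** *Let the noise be Gaussian, let (C) hold and let \(n_*\ge d+3\). If an estimate \(\tilde S\) satisfies*
\[
R(\tilde S,S_\theta)\le R(\hat S,S_\theta)\qquad\text{for all }\theta\in\mathbb R^m,
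\]
*then \(\tilde S=\hat S\) for Lebesgue almost every \((y_1,\dots,y_n)\).*

Hence \(\hat S\) is admissible over every class of signals that contains the span of \(\phi_1,\dots,\phi_m\). In particular, on such a class it cannot be improved simultaneously for all \(p\in\mathcal P\). In regression at most two coefficients may be left unshrunk, whereas here the number may be as large as \(n_*-3\). This bound is within one of the best possible.

**Proposition 2.2** *Let the noise be Gaussian, let (C) hold, and let \(m=d\ge3\) and \(n_*\in\{d,d+1\}\). Then \(R(\hat S,S_\theta)=\infty\) for every \(\theta\).*

We do not decide the remaining case \(n_*=d+2\). The method also covers two standard designs outside (C): periodic autoregression and step signals.

**Theorem 2.3** *Let the noise be Gaussian, \(y_0\ne0\) and \(m=d\). Partition \(\{1,\dots,n\}\) into sets \(I_1,\dots,I_d\) that are either the residue classes modulo \(d\), with \(n\ge4d\), or consecutive blocks of a common length \(h\ge4\). Let \(\phi_j\) be the normalized indicator of \(\bigcup_{k\in I_j}(t_{k-1},t_k]\). Then the conclusion of Theorem 2.1 holds.*

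## 3. Improved estimation of bounded signals

We now determine how strong an amplitude bound must be to restore the Stein effect. In this section \((\phi_j)\) is the trigonometric basis with \(\phi_1=1\), the number \(m=d<n\) is odd, and
\[
\Theta_\rho=\{S_\theta:\ \theta\in\mathbb R^d,\ |S_\theta|_*\le\rho\}.
\]
Fix \(0<\gamma<1/2\) and put \(\kappa=11/(1-2\gamma)\). Define \(S^*=S_{\theta^*}\) by
\[
\theta^*=\hat\theta-\frac{\omega+n^{-7}}{n}\,U,\qquad \omega=\min\Big\{1,\Big(\frac{nd}{|U|^2}\Big)^{\kappa}\Big\}. \tag{4}
\]
Let \(\Delta_p(S)=E_{p,S}\big(\|S^*-S\|^2-\|\hat S-S\|^2\big)\). This expectation is finite for \(p\in\mathcal P\) and \(S\in\Theta_1\). It equals the difference of the risks whenever the LSE has finite risk.

**Theorem 3.1** *Let \(d=d_n\to\infty\) with \(d\le n^\gamma\). Then, for all sufficiently large \(n\),*
\[
\sup_{p\in\mathcal P}\ \sup_{S\in\Theta_1}\Delta_p(S)<0 .
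\]
*Moreover, \(\limsup_{n\to\infty}(n/d)\sup_{p\in\mathcal P}\Delta_p(0)\le-1\).*

The set \(\Theta_1\) includes unit roots, so no stability margin is needed. At \(S=0\) the loss of the LSE is equivalent to \(d/n\) in probability, so the gain is as large as the error itself. The exponents in (4) are chosen to simplify the proof and are not tuned for practice.

Any fixed enlargement of \(\Theta_1\) destroys this gain.

**Theorem 3.2** *Let the noise be Gaussian and \(\rho>1\). There is \(c=c(\rho,y_0)>0\) with the following property. Suppose that \(n\ge2\), \(d^2\ln n\le cn\), and \(R(\tilde S,S)\le R(\hat S,S)\) for all \(S\in\Theta_\rho\). Then, for every \(S\in\Theta_1\),*
\[
R(\hat S,S)-R(\tilde S,S)\le e^{-cn/d}\qquad\text{and}\qquad E_S\|\tilde S-\hat S\|^2\le e^{-cn/d}.
\]

Both theorems apply when \(d\) is of order \(\ln n\), as in [1], and when \(d\) is of the nonparametric order \(n^{1/(2\beta+1)}\) with \(\beta>1/2\).

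## 4. Independent channels

Explosive growth alone does not explain Theorem 2.1. It also matters that all coefficients act on one trajectory. To see this, consider \(d\) channels
\[
y_{i,k}=\theta_iy_{i,k-1}+\varepsilon_{i,k},\qquad 1\le i\le d,\quad1\le k\le n, \tag{5}
\]
with independent standard Gaussian errors and fixed \(y_{i,0}\ne0\). The loss is \(|\tilde\theta-\theta|^2\), with \(\theta\in\mathbb R^d\). Let \(\hat\theta\) be the LSE and put
\[
V_i=\sum_{k=1}^ny_{i,k-1}^2,\qquad x_i=y_{i,1}/y_{i,0},\qquad q=4n-2 .
\]

**Theorem 4.1** *For every \(n\ge1\), the LSE in (5) is admissible if and only if \(d\le4n-2\). If \(d\ge4n-1\) and \(\alpha>0\) is small enough, the estimate*
\[
\theta_i^*=\hat\theta_i-\alpha\,\frac{V_ix_i}{1+\sum_jx_j^q} \tag{6}
\]
*has strictly smaller risk for every \(\theta\).*

For \(n=1\) this is the classical threshold of [3]. The theorem also shows that Section 2 needs some condition on the design.

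**Corollary 4.2** *In model (1) with Gaussian noise, let the signal be an unknown constant on each of \(d\) blocks of \(h\ge4\) consecutive sampling intervals, and zero elsewhere. Suppose that each block is preceded by a sampling interval outside all blocks. If \(d\ge4h-1\), the LSE is inadmissible.*

By Theorem 2.3, the same blocks without the gaps give an admissible estimate for every \(d\) when \(y_0\ne0\).

## 5. Proofs

The letters \(c,C\) denote positive constants that may change from line to line. We write \(\|X\|_r=(E|X|^r)^{1/r}\), and \(E_\theta\) for expectation under the signal \(S_\theta\). Empty products equal one.

### 5.1. Auxiliary results

**Lemma 5.1** *Fix \(w_1,\dots,w_N\) and \(v\ne0\) in \(\mathbb R^m\). There is \(C\) such that \(|A^{-1}v|\le C\,v'A^{-1}v\) for every invertible matrix \(A=\sum_ic_iw_iw_i'\) with \(c_i\ge0\).*

*Proof.* The vector \(z=A^{-1}v/(v'A^{-1}v)\) minimizes \(\sum_ic_i(w_i'z)^2\) on the hyperplane \(v'z=1\). In affine coordinates on that hyperplane, it is the weighted least squares solution of a fixed linear system. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular square subsystems. This is Jacobi's formula; see [16]. There are finitely many such solutions, and they do not depend on the \(c_i\). ∎

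**Lemma 5.2** *Let the noise in (1) be centered Gaussian with variance at least one, and put \(K=\{n-n_*+1,\dots,n\}\). Let \(D\subset K\), \(k\in D\), \(i\in K\), \(i\le k\), and \(B=\{i,\dots,k\}\setminus D\). Then for all \(u>0\),*
\[
P\big(|y_{l-1}|\le u\ \text{for all }l\in D\big)\le\frac{C(y_0)\,u^{|D|}}{\max\{1,\prod_{l\in B}|s_l|\}} .
\]

*Proof.* Let \(l_1<l_2<\cdots\) be the elements of \(D\), and put \(l_0=0\). Since \(k\in D\), the set \(B_j=B\cap(l_{j-1},l_j)\) has the form \(\{b,\dots,l_j-1\}\) with \(l_{j-1}<b\le l_j\).

Suppose that \(b\ge2\). The variable \(y_{l_j-1}\) contains \(\varepsilon_{b-1}\) with coefficient \(\prod_{l\in B_j}s_l\). This innovation is independent of the other innovations and of \(y_{l_1-1},\dots,y_{l_{j-1}-1}\). Given these observations, the probability of \(|y_{l_j-1}|\le u\) is therefore at most \(u/\prod_{l\in B_j}|s_l|\).

If \(b=1\), then \(j=1\), \(y_0\ne0\), and \(y_{l_1-1}\) has mean \(\mu=y_0\prod_{l\in B_1}s_l\). A possibly degenerate Gaussian variable with mean \(\mu\) lies in \([-u,u]\) with probability at most \(2u/|\mu|\). This is trivial if \(|\mu|\le2u\). Otherwise its density on that interval is at most \(1/|\mu|\), whatever the variance.

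Multiplying these bounds gives the denominator \(\prod_{l\in B}|s_l|\). Taking \(i=k\) gives the denominator 1. ∎

The next inequality is the argument of [11] with a random information matrix.

**Lemma 5.3** *Let the likelihood \(L_\theta(y)\) be proportional in \(\theta\in\mathbb R^d\) to \(\exp(\theta'U-\theta'V\theta/2)\), with \(V\) almost surely invertible. Put \(\hat\theta=V^{-1}U\) and \(e=\hat\theta-\theta\), and assume that \(E_\theta|e|^2\) is bounded. Let \(f\) be Lipschitz with compact support. If \(\hat\theta+g\) has no larger quadratic risk than \(\hat\theta\) on the support of \(f\), then*
\[
\int f^2E_\theta|g|^2\,d\theta\le16\int E_\theta|V^{-1}\nabla f|^2\,d\theta .
\]
*The statistic \(g\) may take values in a Hilbert space containing \(\mathbb R^d\).*

*Proof.* On the support of \(f\) we have \(E_\theta|g|^2\le-2E_\theta\langle g,e\rangle\) and \(E_\theta|g|^2\le4E_\theta|e|^2\). Since \(\nabla_\theta L_\theta=VeL_\theta\), integration by parts gives
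\[
\int f^2eL_\theta\,d\theta=-2\int fV^{-1}\nabla f\,L_\theta\,d\theta .
\]
By Fubini's theorem, \(\int f^2E_\theta|g|^2d\theta\le4\int|f|\,E_\theta\big(|g|\,|V^{-1}\nabla f|\big)d\theta\). Apply the Cauchy–Schwarz inequality. ∎

### 5.2. Proof of Theorem 2.1

Constants may depend on \(n\), \(y_0\), the basis and the penalty. They do not depend on \(\theta\), the observations, or the scale \(r\ge1\) introduced below.

**Step 1. The priors.** For \(1\le j\le d\) put
\[
k_j=n-d+j,\qquad x_j=s_{k_j},\qquad r_j=r^{4^{d-j}} .
\]
By (C), the variables \(x_1,\dots,x_d,\theta_{d+1},\dots,\theta_m\) are linear coordinates on \(\mathbb R^m\). Consider the finite prior with density
\[
\pi_r(\theta)=\exp\Big(-\frac12\sum_{j\le d}\frac{x_j^2}{r_j^2}-\frac12\sum_{j>d}a_j\theta_j^2\Big).
\]
Set \(Q_{d+1}=Q\) and \(Q_j=Q_{j+1}+x_j^2/r_j^2\). Let \(\theta^{(j)}\) minimize \(Q_j\), and let \(V^{(j)}\) be the matrix of its quadratic part. Then \(\theta^{(d+1)}=\hat\theta\). The joint density of \((\theta,y)\) is \((2\pi)^{-n/2}e^{-Q_1/2}\), so \(\theta^{(1)}\) is the posterior mean. Put
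\[
\mathcal E_r=\int\pi_r\,E_\theta|\hat\theta-\theta^{(1)}|^2\,d\theta .
\]

The integrated risk of any \(\tilde S\) equals the finite Bayes risk plus \(\int\pi_rE_\theta\|\tilde S-S_{\theta^{(1)}}\|^2d\theta\). Under the hypothesis of the theorem, this last integral is at most \(\mathcal E_r\). Since \(\pi_1\le\pi_r\), we get
\[
\int\pi_1\,E_\theta\|\tilde S-\hat S\|^2\,d\theta\le4\mathcal E_r .
\]
The likelihood is everywhere positive, so it suffices to show that \(\mathcal E_r\to0\).

**Step 2. Adding one prior factor.** Fix \(j\). Write \(k=k_j\), \(A=V^{(j+1)}\), \(\mu=v_k'\theta^{(j+1)}\) and \(\sigma^2=v_k'A^{-1}v_k\). Completing the square gives
\[
\theta^{(j)}-\theta^{(j+1)}=-\frac{\mu\,A^{-1}v_k}{r_j^2+\sigma^2},\qquad \min Q_j=\min Q_{j+1}+\frac{\mu^2}{r_j^2+\sigma^2}.
\]
In particular, \(\mu^2/(r_j^2+\sigma^2)\le Q_1(\theta)\) for every \(\theta\). Lemma 5.1 gives \(|A^{-1}v_k|\le C\sigma^2\). Therefore
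\[
|\theta^{(j)}-\theta^{(j+1)}|^2\le CQ_1\frac{\sigma^4}{r_j^2+\sigma^2}\le CQ_1\,r_j^{-3/2}\sigma^{7/2}.
\]
Let \(P'_\theta\) and \(E'_\theta\) refer to model (1) with Gaussian noise of variance 2. As \(Q_1e^{-Q_1/2}\le2e^{-Q_1/4}\), we obtain
\[
\int\pi_rE_\theta|\theta^{(j)}-\theta^{(j+1)}|^2d\theta\le Cr_j^{-3/2}\int\pi_r^{1/2}E'_\theta\sigma^{7/2}\,d\theta . \tag{7}
\]

**Step 3. A large variance requires four small regressors.** Since \(A\succeq V\),
\[
\sigma\le\max\{|v_k'z|:\ z'Vz\le1\}.
\]
If \(z'Vz\le1\), then \(|v_l'z|\le1/|y_{l-1}|\) for all \(l\), and \(|z_i|\le a_i^{-1/2}\) for \(i>d\). Hence \(\sigma\le1/|y_{k-1}|\). By (C), there is also \(C_0\ge1\) such that
\[
\sigma\le C_0\Big(1+\max_{l\in I}|y_{l-1}|^{-1}\Big)
\]
for every set \(I\) of \(d\) indices.

Let \(J=\{n-d-2,\dots,n\}\). This is a subset of \(K\) because \(n_*\ge d+3\). Suppose that \(\sigma>x\ge2C_0\). Then every \(d\)-element subset of \(J\setminus\{k\}\) contains an index \(l\) with \(|y_{l-1}|\le2C_0/x\). The set \(J\setminus\{k\}\) has \(d+2\) elements, so it contains at least three such indices. Together with \(k\), they form a four-element set \(D\subset J\) with \(|y_{l-1}|\le2C_0/x\) for all \(l\in D\).

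Apply Lemma 5.2 to these sets \(D\) when \(x\ge2C_0\), and to \(D=\{k\}\) when \(x<2C_0\). The set \(J\) has \(j+2\) elements before \(k\), of which at most three lie in \(D\). We can therefore always choose the starting index in the lemma so that \(B\subset J\) and \(|B|=j-1\). This gives
\[
P'_\theta(\sigma>x)\le C\min(x^{-1},x^{-4})\sum_B\max\Big\{1,\prod_{l\in B}|s_l|\Big\}^{-1},
\]
where \(B\) runs over the \((j-1)\)-element subsets of \(J\cap[1,k)\). Integrating against \(x^{5/2}dx\), we find for any \(\epsilon\in(0,1)\)
\[
E'_\theta\sigma^{7/2}\le C\sum_B\prod_{l\in B}|s_l|^{\epsilon-1}. \tag{8}
\]

**Step 4. Integration over the signal.** For each such \(B\), condition (C) shows that
\[
(s_l)_{l\in B},\quad x_j,\dots,x_d,\quad\theta_{d+1},\dots,\theta_m
\]
are linear coordinates on \(\mathbb R^m\). As \(r_1\) is the largest scale,
\[
\pi_r^{1/4}\le e^{-c|\theta|^2/r_1^2}\le\exp\Big(-c'\sum_{l\in B}s_l^2/r_1^2\Big).
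\]
Use this bound for one factor \(\pi_r^{1/4}\) in (7). Use the other factor to integrate over \(x_j,\dots,x_d\) and the penalized coordinates. Since \(\int|s|^{\epsilon-1}e^{-c's^2/r_1^2}ds=C_\epsilon r_1^\epsilon\), the right side of (7) is at most
\[
C_\epsilon\,r_1^{\epsilon d}\,r_j^{-1/2}\,r_{j+1}\cdots r_d .
\]
Take \(\epsilon=4^{-d}/d\), so that \(r_1^{\epsilon d}=r^{1/4}\). The remaining exponent of \(r\) is
\[
-\frac{4^{d-j}}2+\frac{4^{d-j}-1}3\le-\frac12 .
\]
Summing the \(d\) increments gives \(\mathcal E_r\le Cr^{-1/4}\to0\). ∎

### 5.3. Proofs of Proposition 2.2 and Theorem 2.3

*Proposition 2.2.* The set \(K\) contains at most \(d-1\) indices not exceeding \(n-2\). By (C), there is a fixed \(z\) with \(v_l'z=0\) at these indices and \(v_n'z=1\). Hence
\[
v_n'V^{-1}v_n\ge\frac1{z'Vz}\ge\frac c{y_{n-2}^2+y_{n-1}^2}.
\]
Given \(y_1,\dots,y_{n-1}\), the variance of \(v_n'\hat\theta\) is
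\[
y_{n-1}^2(v_n'V^{-1}v_n)^2\ge\frac{c\,y_{n-1}^2}{(y_{n-2}^2+y_{n-1}^2)^2}.
\]
Since \(n\ge3\), the pair \((y_{n-2},y_{n-1})\) has a positive continuous density. The last expression is not integrable at the origin of the plane, so the risk is infinite. ∎

*Theorem 2.3.* Put \(k_j=\min I_j\), numbering the sets so that \(k_1<\dots<k_d\), and let \(x_j=s_{k_j}\). Steps 1 and 2 are unchanged. Now \(\sigma\le1/|y_{l-1}|\) for every \(l\in I_j\).

Apply Lemma 5.2 with \(i=1\) and \(k=k_j\), taking for \(D\) either \(\{k_j\}\) or the first four elements of \(I_j\). The product in the lemma is \(|x_1\cdots x_{j-1}|\) in the periodic case and its \(h\)-th power in the block case. In both cases (8) follows with the single set \(B=\{k_1,\dots,k_{j-1}\}\). Step 4 then applies in the coordinates \(x_1,\dots,x_d\). ∎

### 5.4. Proof of Theorem 3.1

Constants depend only on \(\gamma,\varsigma,y_0\). All limits are uniform in \(p\in\mathcal P\) and in the signals considered. We use the identities \(\sum_kv_kv_k'=nI\) and \(|v_k|^2=d\). We also use Burkholder's inequality for martingale differences in the form
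\[
\Big\|\sum_kz_k\Big\|_r\le C_r\Big(\sum_k\|z_k\|_r^2\Big)^{1/2},\qquad r\ge2 .
\]

Put
\[
M=\sum_ky_{k-1}\varepsilon_kv_k,\qquad T=M'V^{-1}M,\qquad\xi=U/\sqrt n,\qquad\eta=n^{-7}.
\]
Then \(U=V\theta+M\), \(\hat\theta-\theta=V^{-1}M\) and \(0\le T\le\sum_k\varepsilon_k^2\). Consequently
\[
n\Delta_p(S)=E\big[-2(\omega+\eta)(\theta'M+T)+(\omega+\eta)^2|\xi|^2\big]. \tag{9}
\]
We have \(EM=0\), \(\omega|\xi|^2\le d\) and \((\omega+\eta)^2\le\frac32\omega^2+3\eta^2\). Thus \(n\Delta_p(S)\le A_1+A_2\), where
\[
A_1=E\,\omega\big(\tfrac32d-2T-2\theta'M\big),\qquad A_2=-2\eta ET+3\eta^2E|\xi|^2 .
\]

**Step 1. A negative margin on all of \(\Theta_1\).** On \(\Theta_1\) we have \(\|y_k\|_4\le C\sqrt n\), and so \(E|\xi|^2\le Cdn^3\le Cn^4\). The first coordinate of \(M\) satisfies
\[
EM_1^2=EV_{11}\ge n-1,\qquad EM_1^4\le Cn^4,\qquad T\ge M_1^2/V_{11}.
\]
The Cauchy–Schwarz and Hölder inequalities give
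\[
ET\ge\frac{(E|M_1|)^2}{EM_1^2}\ge\frac{(EM_1^2)^2}{EM_1^4}\ge cn^{-2}.
\]
Hence \(A_2\le-cn^{-9}\) for large \(n\). For the first assertion it remains to show that \(A_1\le Cn^{-10}\).

**Step 2. The case \(1/2<|S|_*\le1\).** Here \(|\theta|^2\ge1/(4d)\). Put \(H=\sum_ks_k^2y_{k-1}^2\), so that \(\theta'U=H+\theta'M\).

By the Paley–Zygmund inequality, \(P((b+\varepsilon_1)^2\ge1/2)\ge c\) for all real \(b\). Therefore
\[
E\big(e^{-s_k^2y_{k-1}^2}\mid y_0,\dots,y_{k-2}\big)\le e^{-cs_k^2},\qquad k\ge2,
\]
and so \(Ee^{-H}\le Ce^{-cn|\theta|^2}\).

The definition of \(\mathcal P\) gives \(E\exp(-\lambda\theta'M-\varsigma\lambda^2H/2)\le1\). With \(\lambda=1/(2\varsigma)\), this yields
\[
P(\theta'M\le-H/2,\ H\ge x)\le e^{-x/(8\varsigma)}.
\]
Thus \(\theta'U\ge H/2\ge cn|\theta|^2\) outside an event of probability at most \(Ce^{-cn/d}\). Outside that event \(|\xi|^2\ge cn/d\), and hence \(\omega\le(Cd^2/n)^\kappa\le Cn^{-11}\).

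It follows that \(\|\omega\|_2\le Cn^{-11}\). Since \(\|\theta'M\|_2^2=EH\le Cn^2\), we get \(A_1\le Cn^{-10}\).

**Step 3. Concentration when \(|S|_*\le1/2\).** Now every moment of \(y_k\) is bounded. For a deterministic vector \(b\in\mathbb R^n\), each of the sums
\[
\sum_kb_ky_{k-1}\varepsilon_k,\qquad\sum_kb_ky_{k-1}^2(\varepsilon_k^2-1),\qquad\sum_kb_k(y_{k-1}^2-Ey_{k-1}^2) \tag{10}
\]
has \(L_r\) norm at most \(C_r|b|\). The first two are martingale sums. For the third, note that \(w_k=y_k^2-Ey_k^2\) satisfies
\[
w_k=s_k^2w_{k-1}+\big(2s_ky_{k-1}\varepsilon_k+\varepsilon_k^2-1\big),\qquad w_0=0 .
\]
Solving this recursion turns the third sum into a martingale sum whose coefficient vector has norm at most \(4|b|/3\).

Let \(\bar V=EV\). Then \(\bar V\succeq nI-v_1v_1'\succeq nI/2\) for large \(n\). Applying (10) entry by entry shows that \(E|V-\bar V|^2\le Cd^2n=o(n^2)\). It also shows that
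\[
\zeta=|\xi-E\xi|/\sqrt d
\]
has bounded moments of every order.

Write \(M'\bar V^{-1}M=\sum_{k,l}b_{kl}z_kz_l\), with \(z_k=y_{k-1}\varepsilon_k\) and \(b_{kl}=v_k'\bar V^{-1}v_l\). Its mean is \(d\), and \(\sum_{k,l}b_{kl}^2=n^2\operatorname{tr}\bar V^{-2}\le4d\). By (10), the diagonal part has variance at most \(Cd\). The off-diagonal part is the martingale sum \(2\sum_kz_k\sum_{l<k}b_{kl}z_l\). By (10) with \(r=4\), its variance is also at most \(Cd\). Since \(|V-\bar V|/n\to0\) in probability, we conclude that
\[
T/d\to1\quad\text{in probability}. \tag{11}
\]

**Step 4. The sign of \(A_1\) when \(|S|_*\le1/2\).** Put
\[
u=\max(|\xi|,\sqrt d),\qquad\bar u=\max(|E\xi|,\sqrt d),\qquad X=(\bar u/u)^{2\kappa}.
\]
Then \(\omega\) is a positive deterministic multiple of \(X\). Since \(|u-\bar u|\le\zeta\sqrt d\),
\[
(1+\zeta)^{-2\kappa}\le X\le(1+\zeta)^{2\kappa},\qquad|X-1|\le2\kappa(1+\zeta)^{2\kappa+2}\,\frac{\sqrt d}{\bar u}.
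\]
In particular, \(EX\ge c\) and \(\|X\|_2\le C\). Moreover,
\[
\|\theta'M\|_2^2=\theta'\bar V\theta\le2|\bar V\theta|^2/n\le2\bar u^2 .
\]
Hence \(|EX\theta'M|=|E(X-1)\theta'M|\le C\sqrt d\). Therefore
\[
EX\big(\tfrac32d-2T-2\theta'M\big)\le-\frac d2EX+2d\,\|X\|_2\,\|(1-T/d)_+\|_2+C\sqrt d .
\]
By (11), this is negative for large \(n\). So \(A_1<0\), which completes the proof of the first assertion.

**Step 5. The zero signal.** At \(S=0\) we have \(U=M\) and \(|\bar V/n-I|\to0\). By Step 3, the variables \(T/d\), \(|\xi|^2/d\), \(n|\hat\theta|^2/d\) and \(\omega\) all tend to one in probability. Also \(E|\xi|^2/d\to1\). Divide (9) by \(d\), apply Fatou's lemma to \((\omega+\eta)T/d\), and use \(\omega\le1\) in the last term. The upper limit is at most \(-2+1=-1\). ∎

### 5.5. Proof of Theorem 3.2

Constants depend only on \(\rho\) and \(y_0\). By taking the constant in the theorem small, we may assume that \(n/d\) is large. Identify \(S_\theta\) with \(\theta\), and put \(g=\tilde S-\hat S\) and \(e=\hat\theta-\theta\).

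**Step 1. Inverse moments.** For any set \(I\) of \(d\) indices, trigonometric interpolation gives
\[
S_\theta(t)=\sum_{i\in I}s_i\prod_{l\in I\setminus\{i\}}\frac{\sin\pi(t-t_l)}{\sin\pi(t_i-t_l)} .
\]
Each denominator is at least \(2/n\) in absolute value, so \(|\theta|\le n^d\max_{i\in I}|s_i|\). Thus \(|V^{-1}|\le n^{2d}/Y^2\), where \(Y\) is the \(d\)-th largest of \(|y_1|,\dots,|y_{n-1}|\).

If \(Y\le u\), at least nine of these observations lie in \([-u,u]\). Successive conditioning and a union bound give \(P(Y\le u)\le(nu)^9\). Also \(|e|^2\le|V^{-1}|\sum_k\varepsilon_k^2\). Hence, for all \(\theta\),
\[
E_\theta|V^{-1}|^4+E_\theta|e|^4\le n^{Cd}. \tag{12}
\]

**Step 2. A cutoff in the explosive region.** Choose \(\epsilon\in(0,1/4)\) and \(\rho_1\) such that
\[
b:=(1-2\epsilon)\rho_1>1,\qquad\rho_1<\rho_2:=(1-\epsilon)\rho .
\]
Put \(\ell=\lfloor\epsilon n/(\pi d)\rfloor\) and \(N(\theta)=\max_{\ell<k\le n}|s_k|\). By Bernstein's inequality \(|S'|_*\le\pi d|S|_*\), the signal varies by at most \(\epsilon|S|_*\) over a distance \(\ell/n\). By periodicity, \(N(\theta)\ge(1-\epsilon)|S_\theta|_*\).

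Let \(f\) equal one for \(N\le\rho_1\), vanish for \(N\ge\rho_2\), and be linear in \(N\) in between. It is supported in \(\Theta_\rho\). At almost every point where \(\nabla f\ne0\), we have
\[
\nabla f=\pm\frac{v_k}{\rho_2-\rho_1}\quad\text{for some }k>\ell\text{ with }|s_k|=N\ge\rho_1 .
\]
At such a point \(|s_l|\ge b\) for \(k-\ell\le l<k\). The standard deviation of \(y_{k-1}\) is then at least \(b^{\ell-1}\), and
\[
P_\theta(|y_{k-1}|\le b^{\ell/2})\le b^{1-\ell/2}.
\]
On this event use \(|V^{-1}v_k|^2\le d|V^{-1}|^2\). Outside it use
\[
|V^{-1}v_k|^2\le|V^{-1}|\,v_k'V^{-1}v_k\le|V^{-1}|\,y_{k-1}^{-2}\le|V^{-1}|\,b^{-\ell}.
\]
By (12), \(E_\theta|V^{-1}\nabla f|^2\le n^{Cd}b^{-\ell/4}\). The volume of \(\Theta_\rho\) is at most \((2\rho)^d\). Lemma 5.3 now gives
\[
\int_{\Theta_{\rho_1}}E_\theta\|g\|^2\,d\theta\le n^{Cd}b^{-\ell/4}. \tag{13}
\]

**Step 3. Passage to a single signal.** Fix \(\theta_0\in\Theta_1\) and put \(\tau=\tau(y)=(n^2+\operatorname{tr}V)^{-1/2}\). Signals in the cube \(\theta_0+[-\tau,\tau]^d\) have amplitude at most \(1+d/n\le\rho_1\). The average of \(\ln(L_\theta/L_{\theta_0})\) over this cube is \(-\tau^2\operatorname{tr}V/6\ge-1/6\). By Jensen's inequality,
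\[
\int_{\Theta_{\rho_1}}L_\theta(y)\,d\theta\ge(2\tau)^de^{-1/6}L_{\theta_0}(y)\ge\tau^dL_{\theta_0}(y).
\]
So the right side of (13) also bounds \(E_{\theta_0}\tau^d\|g\|^2\).

Under \(\theta_0\), each \(y_k\) is Gaussian with second moment at most \(y_0^2+n\). Since \(\operatorname{tr}V=d\sum_ky_{k-1}^2\), we have \(E_{\theta_0}\tau^{-2d}\le n^{Cd}\). Hölder's inequality and (12) yield
\[
E_{\theta_0}\big(\|g\|\,|e|\big)\le\big(E_{\theta_0}\tau^d\|g\|^2\big)^{1/2}\big(E_{\theta_0}|e|^4\big)^{1/4}\big(E_{\theta_0}\tau^{-2d}\big)^{1/4}\le n^{Cd}b^{-\ell/8}.
\]
The gain in risk and \(E_{\theta_0}\|g\|^2\) are both nonnegative, and their sum is \(-2E_{\theta_0}\langle g,e\rangle\). Each is therefore at most \(2n^{Cd}b^{-\ell/8}\). This is at most \(e^{-cn/d}\) when \(d^2\ln n\le cn\) and \(c\) is small enough. ∎

### 5.6. Proofs of Theorem 4.1 and Corollary 4.2

Constants depend on \(n\), \(d\) and the initial values. Here \(V=\operatorname{diag}(V_i)\) and \(V_i\ge y_{i,0}^2\), so the LSE has bounded risk.

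*Admissibility for \(d\le q\).* Suppose that \(|\theta_i|\ge2\) and \(\max_k|\varepsilon_{i,k}|\le|\theta_iy_{i,0}|/4\). Solving (5) gives \(|y_{i,n-1}|\ge|y_{i,0}||\theta_i|^{n-1}/2\). The condition on the noise fails with probability at most \(Ce^{-c\theta_i^2}\). Hence
\[
E_\theta V_i^{-2}\le C(1+|\theta_i|)^{2-q}.
\]
Put \(F(\theta)=\sum_i\theta_i^q\) and \(f_r=\min\{1,(1-\ln F/\ln r)_+\}\) for \(r>1\). The volume of \(\{F\le t\}\) is \(Ct^{d/q}\). Therefore
\[
\int E_\theta|V^{-1}\nabla f_r|^2d\theta\le\frac C{\ln^2r}\int_{1\le F\le r}\frac{d\theta}F\le\frac C{\ln^2r}\int_1^rt^{d/q-2}dt\le\frac C{\ln r}.
\]
Let \(r\to\infty\) in Lemma 5.3. Every estimate that is nowhere worse than \(\hat\theta\) equals it almost everywhere.

*Improvement for \(d>q\).* Let \(G(x)=x/(1+F(x))\). Then \(\operatorname{div}G\ge(d-q)/(1+F)\). We have \(x_i=\theta_i+\varepsilon_{i,1}/y_{i,0}\). Given \(x\), the conditional mean of
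\[
V_i(\hat\theta_i-\theta_i)=\sum_ky_{i,k-1}\varepsilon_{i,k}
\]
is \(y_{i,0}\varepsilon_{i,1}\). Gaussian integration by parts shows that the risk of (6) minus that of the LSE equals
\[
-2\alpha E_\theta\operatorname{div}G(x)+\alpha^2\sum_iE_\theta V_i^2G_i^2(x).
\]

Let \(Z=1+\max_{i,k}|\varepsilon_{i,k}|\). The ratio \((1+|x|)/(1+|\theta|)\) lies between \(1/(CZ)\) and \(CZ\). Also \(V_i\le CZ^2(1+|\theta|)^{2n-2}\), and \(1+F(x)\) is comparable to \((1+|x|)^q\). Since \(2(2n-1)=q\), the risk difference is at most
\[
(-c\alpha+C\alpha^2)(1+|\theta|)^{-q},
\]
which is negative for small \(\alpha\). ∎

*Corollary 4.2.* The observation preceding each block is a pure innovation. Given these \(d\) observations, the blocks form model (5) with length \(h\), and the loss (2) is proportional to the sum of squared errors. The constants in the last proof are uniform over initial values in \([1,2]\). Use (6) when all \(d\) initial values lie in \([1,2]\), and use the LSE otherwise.

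The conditional risk strictly decreases on an event of positive probability and is unchanged elsewhere. The risk of the LSE is finite by Hölder's inequality, because \(P(V_i\le u^2)\le Cu^4\) and \((\hat\theta_i-\theta_i)^2\le V_i^{-1}\sum_k\varepsilon_k^2\). So the improvement is strict. ∎

## 6. Conclusion

Along one Gaussian autoregressive trajectory, least squares on a Chebyshev system shows no Stein effect for any \(d\le n_*-3\). An improvement therefore requires prior information on the signal. For trigonometric polynomials of growing dimension \(d\le n^\gamma\), \(\gamma<1/2\), the amplitude bound that makes the difference is exactly \(|S|_*\le1\). Under it, a robust improvement as large as the error at the zero signal is possible for large \(n\). Under any larger fixed bound, the possible gain on \(\Theta_1\) is exponentially small. We leave open the case \(n_*=d+2\) of Theorem 2.1, and the size of the gain for \(\rho>1\) when \(d\) exceeds the order \(\sqrt{n/\ln n}\).

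## References

[1] Pchelintsev E., Povzun M. *Robust signal processing in nonparametric autoregression*

[2] Arkoun O., Brua J.-Y., Pergamenshchikov S. 2019 *Sequential Analysis* 38(4) 437 (arXiv:1809.02241)

[3] Stein C. 1956 *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 197

[4] James W., Stein C. 1961 *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1 361

[5] Cohen A. 1966 *Ann. Math. Statist.* 37 458

[6] Pchelintsev E. 2011 *Improved estimation in a non-Gaussian parametric regression*, arXiv:1109.6493

[7] Taniguchi M., Hirukawa J. 2005 *Biometrika* 92 737

[8] Tanaka F., Komaki F. 2008 *J. Time Ser. Anal.* 29 444

[9] Blyth C.R. 1951 *Ann. Math. Statist.* 22 22

[10] Brown L.D. 1971 *Ann. Math. Statist.* 42 855

[11] Brown L.D., Hwang J.T. 1982 *Statistical Decision Theory and Related Topics III*, vol. 1, Academic Press, 205

[12] Berger J.O. 1976 *Ann. Statist.* 4 223

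[13] Berger J.O. 1980 *Ann. Statist.* 8 545

[14] Brown L.D. 1980 *Ann. Statist.* 8 572

[15] Gutmann S. 1982 *Ann. Statist.* 10 1017

[16] Ben-Tal A., Teboulle M. 1990 *Linear Algebra Appl.* 139 165
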